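\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dn}{\partial_n}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Penalty error estimates for the Dirichlet--Neumann\\
learning algorithm from a single test function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet--Neumann learning algorithm of Sun, Xu and Yi solves elliptic
interface problems by imposing the boundary conditions of each subproblem through
a penalty of weight $\beta$. Their main result bounds the resulting $H^1$ error by
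a multiple of $1/\beta$, for both subproblems. We obtain both bounds, with the same
dependence on the coefficients, by inserting one explicit test function into the
error equation and applying the Cauchy--Schwarz inequality. No splitting of the
solution, auxiliary energy, spectral expansion or inverse trace theorem is needed.
The Neumann bound is proved for $H^2$ solutions on arbitrary Lipschitz subdomains.
The Dirichlet bound is proved under the trace condition used in the original
argument, and we show that this condition is also necessary.
\end{abstract}

\section{Introduction}

Elliptic problems whose coefficients jump across an interface can be solved by
alternating between a Dirichlet problem on one side and a Neumann problem on the
other \cite{QV}. Sun, Xu and Yi \cite{SXY} carry out this iteration with neural
networks. As in the deep Ritz method \cite{EY}, the essential boundary conditions
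become penalty terms. The method is justified by two estimates
\cite[Theorems 3.1 and 3.2]{SXY}, which say that a penalty weight $\beta$ changes
the solution of either subproblem by $O(1/\beta)$ in $H^1$.

The proofs in \cite{SXY} identify the penalized minimizers with solutions of Robin
problems, split the Dirichlet solution into two parts, and compare energies three
times. Each comparison follows the classical argument of Babu\v{s}ka
\cite{Babuska}: complete squares to get a second functional with the same
minimizer, and evaluate it at a competitor supplied by the inverse trace theorem.

Here we work only with the equation for the error $e$. For both subproblems it reads
\[
  b(e,v)+(\beta e+c\,\dn u,\,v)_{L^2(S)}=0\qquad\text{for all } v\in H^1,
\]
where $b$ is the energy inner product, $c$ the coefficient, $u$ the exact solution
and $S$ the penalized boundary. Let $X$ be a Lipschitz vector field equal to the
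outer normal on $S$. The choice
\[
  v=\beta e+c\,X\cdot\nabla u
\]
turns the boundary term into a square. Hence
$\beta\, b(e,e)\le -c\, b(e,X\cdot\nabla u)$, and the estimate follows by
Cauchy--Schwarz. If the normal is not Lipschitz but $u$ vanishes on $S$, a
truncation of $X\cdot\nabla u$ does the same job.

Section~\ref{sec:prelim} fixes the setting and compares this argument with earlier
ones. The complete proofs are in Section~\ref{sec:estimates}.
Sections~\ref{sec:algorithm} and~\ref{sec:sharp} are not needed for them: they
treat inexact solves and show that the hypotheses and the rate are sharp.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Interface Problem and Its Subproblems}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let $\Omega_1,\Omega_2$
be disjoint Lipschitz open sets with
$\overline\Omega=\overline\Omega_1\cup\overline\Omega_2$. Put
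\[
  \Gamma=\partial\Omega_1\cap\partial\Omega_2,\qquad
  D_i=\partial\Omega_i\setminus\Gamma\qquad(i=1,2).
\]
Then $D_i$ is relatively open in $\partial\Omega_i$, and $\partial\Omega$ is the
disjoint union of $D_1$, $D_2$ and the null set
$\Gamma\cap\partial\Omega$.\footnote{At almost every point of
$\Gamma\cap\partial\Omega$, each of $\Omega_1$, $\Omega_2$ and $\Omega$ would have
Lebesgue density $1/2$, which is impossible.}
We write $(\cdot,\cdot)_i$ for the inner product of $L^2(\Omega_i)$, and
$(\cdot,\cdot)_S$, $\norm{\cdot}_S$ for the inner product and norm of $L^2(S)$ on
a boundary part $S$. Given constants $c_1,c_2>0$, set
\[
  b_i(u,v)=\int_{\Omega_i}(c_i\nabla u\cdot\nabla v+uv)\,dx,\qquad
  \norm{v}_{b_i}=b_i(v,v)^{1/2}.
\]
With $\check c_i=\min\{c_i,1\}$ and $\hat c_i=\max\{c_i,1\}$, we have
\begin{equation}\label{eq:equiv}
  \check c_i\norm{v}_{H^1(\Omega_i)}^2\le\norm{v}_{b_i}^2
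  \le\hat c_i\norm{v}_{H^1(\Omega_i)}^2 .
\end{equation}

The interface problem is $-c_i\Delta u+u=f$ in $\Omega_i$, with $u=0$ on
$\partial\Omega$ and a prescribed flux jump $q$ across $\Gamma$. Here
$f\in L^2(\Omega)$ and $q\in L^2(\Gamma)$. We fix one step of the
Dirichlet--Neumann iteration and omit its index $[k]$. Let
$V_i=\{v\in H^1(\Omega_i): v=0\text{ on }D_i\}$, let
$u_\Gamma\in H^{1/2}_{00}(\Gamma)$ be the current interface value, and let
$Rv\in V_1$ denote a linear extension of the trace on $\Gamma$ of $v\in V_2$.
The two subproblems are
\begin{align}
  u_1&=\argmin_{v\in V_1,\ v|_\Gamma=u_\Gamma}\ \tfrac12 b_1(v,v)-(f,v)_1,
  \label{eq:D}\\
  u_2&=\argmin_{v\in V_2}\ \tfrac12 b_2(v,v)-(f,v)_2
        +b_1(u_1,Rv)-(f,Rv)_1+(q,v)_\Gamma .\label{eq:N}
\end{align}
Following \cite[Remark 2.1]{SXY}, we assume throughout that $u_i\in H^2(\Omega_i)$.
We write $\dn u_i=n\cdot\nabla u_i\in L^2(\partial\Omega_i)$, where $n$ is the
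outer normal of $\Omega_i$.

Variations in $C_c^\infty(\Omega_i)$ give $-c_i\Delta u_i+u_i=f$, so Green's
formula yields
\begin{equation}\label{eq:green}
  b_i(u_i,v)-(f,v)_i=(c_i\dn u_i,v)_{\partial\Omega_i}
  \qquad\text{for all } v\in H^1(\Omega_i).
\end{equation}
Varying \eqref{eq:N} along functions in $C_c^\infty(\Omega)$ and using
\eqref{eq:green} gives its natural boundary condition,
\begin{equation}\label{eq:jump}
  c_1\dn u_1+c_2\dn u_2+q=0\qquad\text{a.e. on }\Gamma .
\end{equation}

Besides Green's formula, we use only standard facts about a bounded Lipschitz open
set $G$ \cite[Chapter 1]{Grisvard}. Functions smooth up to the boundary are dense
in $H^m(G)$. The trace $H^1(G)\to L^2(\partial G)$ is bounded. Every function in
$H^1(G)$ extends to $H^1(\R^d)$. Finally, there is a smooth vector field $X$ with
$X\cdot n\ge1$ a.e. on $\partial G$ \cite[Lemma 1.5.1.9]{Grisvard}.

\subsection{Related Work}

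The rate $1/\beta$ is classical, and we claim no novelty for it. The shortest
earlier proof we know is the energy comparison of Babu\v{s}ka \cite{Babuska},
put in abstract form by Maury \cite{Maury}. It is also the closest to ours. The
idea of extending the normal derivative into the domain comes from there, and our
test function is a multiple of the difference between the penalized solution and
Babu\v{s}ka's competitor. What we remove is the second functional, the proof that
it has the same minimizer, and the appeal to fractional trace spaces. The step that
remains resembles the usual proof that the Yosida approximation of a monotone
operator satisfies $|A_\lambda x|\le|Ax|$ \cite[Proposition 7.2]{Brezis}.

Other routes use more machinery. M\"uller and Zeinhofer \cite{MZ} expand the error
in Steklov eigenfunctions. Belgacem et al.\ \cite{BBBT} use resolvent formulas for
the Dirichlet-to-Neumann operator. For contact problems, Chouly and Hild \cite{CH}
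test with the error and then estimate the flux residual in a dual norm. The rate
is also used in the deep Ritz analysis of Duan et al.\ \cite{Duan}.

The weak-limit argument in Section~\ref{sec:sharp} is of a standard kind; compare
Ognibene \cite[Section 3]{Ognibene}, and see \cite{BBBT} for related criteria at
the operator level. Gesztesy and Mitrea \cite[Section 6]{GM} describe the normal
derivatives of $H^2\cap H^1_0$ functions on Lipschitz domains. We have not seen the
truncation \eqref{eq:phi} used for this purpose elsewhere.

\section{Method}\label{sec:method}

\subsection{Error Estimates}\label{sec:estimates}

Let $\beta_D,\beta_N>0$. The penalized solutions of \cite{SXY} are the minimizer
$\hat u_1$ over $H^1(\Omega_1)$ of
\begin{equation}\label{eq:L1}
  \mathcal L_1(v)=\tfrac12 b_1(v,v)-(f,v)_1
  +\tfrac{\beta_D}{2}\bigl(\norm{v}_{D_1}^2+\norm{v-u_\Gamma}_\Gamma^2\bigr),
\end{equation}
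and a minimizer $\hat u_2$ over $H^1(\Omega)$ of
\begin{equation}\label{eq:L2}
  \mathcal L_2(v)=\tfrac12 b_2(v,v)-(f,v)_2+b_1(\hat u_1,v)-(f,v)_1
  +(q,v)_\Gamma+\tfrac{\beta_N}{2}\norm{v}_{\partial\Omega}^2 .
\end{equation}
For a measurable set $S\subset\partial\Omega_i$, call $\phi\in H^1(\Omega_i)$ a
\emph{lifting of $\dn u_i$ on $S$} if $\phi=\dn u_i$ a.e. on $S$.

\begin{lemma}\label{lem:test}
Let $\beta>0$, and let $e\in H^1(\Omega_i)$ satisfy
\begin{equation}\label{eq:error}
  b_i(e,v)+(\beta e+c_i\dn u_i,\,v)_S=0\qquad\text{for all } v\in H^1(\Omega_i).
\end{equation}
Then, for every lifting $\phi$ of $\dn u_i$ on $S$,
\[
  \norm{e}_{b_i}\le\frac{c_i}{\beta}\norm{\phi}_{b_i},\qquad
  \norm{e}_{H^1(\Omega_i)}\le
  \norm{\phi}_{H^1(\Omega_i)}\frac{c_i}{\beta}\sqrt{\frac{\hat c_i}{\check c_i}} .
\]
\end{lemma}

\begin{proof}
Taking $v=\beta e+c_i\phi$ gives
\begin{equation}\label{eq:key}
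  \beta\norm{e}_{b_i}^2+\norm{\beta e+c_i\phi}_S^2=-c_i\,b_i(e,\phi)
  \le c_i\norm{e}_{b_i}\norm{\phi}_{b_i}.
\end{equation}
This proves the first bound, and \eqref{eq:equiv} gives the second.
\end{proof}

Liftings can be written down explicitly.

\begin{lemma}\label{lem:lift}
In each of the following cases, $\dn u_i$ has a lifting $\phi$ on $S$ with
$\norm{\phi}_{H^1(\Omega_i)}\le C(\Omega_i)\norm{u_i}_{H^2(\Omega_i)}$:
\begin{itemize}
\item[\rm(a)] $S=\partial\Omega_i$, and $\partial\Omega_i$ is of class $C^{1,1}$;
\item[\rm(b)] $S=D_i$, and $\partial\Omega_i$ is merely Lipschitz.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Extend the Lipschitz map $n$ to a Lipschitz field $X$ on $\R^d$, and take
$\phi=X\cdot\nabla u_i$.

(b) Choose a smooth field $X$ with $X\cdot n\ge1$ a.e., and take
\begin{equation}\label{eq:phi}
  \phi=\max\bigl\{-|\nabla u_i|,\ \min\{X\cdot\nabla u_i,\ |\nabla u_i|\}\bigr\}.
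\end{equation}
This is a Lipschitz function, vanishing at the origin, of the $H^1$ functions
$\nabla u_i$ and $X\cdot\nabla u_i$. So $\phi$ obeys the stated bound, and its
trace is given by the same formula. Since $u_i=0$ on the relatively open set $D_i$,
its tangential derivatives vanish there, that is, $\nabla u_i=(\dn u_i)\,n$
a.e.\footnote{Both the trace formula and this identity follow by approximating
$u_i$ in $H^2$ by smooth functions. For the latter, in a graph chart $x_d=h(y)$,
pass to the limit in
$\partial_{y_j}[u(y,h(y))]=\partial_ju+\partial_du\,\partial_jh$.}
Hence, on $D_i$, we have $|\nabla u_i|=|\dn u_i|$, while
$X\cdot\nabla u_i=(X\cdot n)\,\dn u_i$ has the sign of $\dn u_i$ and at least its
modulus. The truncation therefore returns $\dn u_i$.
\end{proof}

We can now prove the two estimates, which are Theorems 3.1 and 3.2 of \cite{SXY}.

\begin{theorem}[Dirichlet subproblem]\label{thm:D}
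Suppose that $\partial\Omega_1$ is of class $C^{1,1}$ or, more generally, that
$\dn u_1$ has a lifting on $\partial\Omega_1$. Then, for every $\beta_D>0$,
\[
  \norm{\hat u_1-u_1}_{H^1(\Omega_1)}\le
  C(\Omega_1,u_1)\,\frac{c_1}{\beta_D}\sqrt{\frac{\hat c_1}{\check c_1}},
\]
where $C(\Omega_1,u_1)=\norm{\phi_1}_{H^1(\Omega_1)}$ for any such lifting $\phi_1$.
\end{theorem}

\begin{proof}
Since $u_1=0$ on $D_1$ and $u_1=u_\Gamma$ on $\Gamma$, the first variation of
\eqref{eq:L1} is
\begin{equation}\label{eq:EL1}
  b_1(\hat u_1,v)-(f,v)_1+\beta_D(\hat u_1-u_1,v)_{\partial\Omega_1}=0
  \qquad\text{for all } v\in H^1(\Omega_1).
\end{equation}
By \eqref{eq:green}, this is \eqref{eq:error} with $e=\hat u_1-u_1$,
$\beta=\beta_D$ and $S=\partial\Omega_1$. Apply Lemma~\ref{lem:test}, using
Lemma~\ref{lem:lift}(a) in the $C^{1,1}$ case.
\end{proof}

The second theorem of \cite{SXY} concerns the limit $\beta_D\to\infty$, which its
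proof defines by putting $\hat u_1=u_1$ in \eqref{eq:L2}. We write $\beta_D=\infty$
for this case.

\begin{theorem}[Neumann subproblem]\label{thm:N}
Let $\beta_D=\infty$ and $\beta_N>0$. Every minimizer $\hat u_2\in H^1(\Omega)$ of
\eqref{eq:L2} satisfies
\[
  \norm{\hat u_2|_{\Omega_2}-u_2}_{H^1(\Omega_2)}\le
  C(\Omega_2)\norm{u_2}_{H^2(\Omega_2)}\,
  \frac{c_2}{\beta_N}\sqrt{\frac{\hat c_2}{\check c_2}} .
\]
\end{theorem}

\begin{proof}
Put $e=\hat u_2|_{\Omega_2}-u_2$. Insert \eqref{eq:green}, for $i=1$ and $i=2$,
into the first variation of \eqref{eq:L2}. The terms on $\Gamma$ cancel by
\eqref{eq:jump}. Since $u_2=0$ on $D_2$, what remains is
\[
  b_2(e,v)+(\beta_Ne+c_2\dn u_2,\,v)_{D_2}
  +(\beta_N\hat u_2+c_1\dn u_1,\,v)_{D_1}=0
  \qquad\text{for all } v\in H^1(\Omega).
\]
Taking $v\in C_c^\infty(\R^d\setminus\overline\Omega_2)$ shows that
$\beta_N\hat u_2+c_1\dn u_1=0$ a.e. on $D_1$, so the last term vanishes for every
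$v$. Each function in $H^1(\Omega_2)$ extends to $H^1(\Omega)$. Hence
\eqref{eq:error} holds with $\beta=\beta_N$ and $S=D_2$, and
Lemmas~\ref{lem:test} and~\ref{lem:lift}(b) apply.
\end{proof}

\begin{remark}\label{rem:hyp}
Theorem~\ref{thm:D} has the full strength of the original. In \cite{SXY} the
subdomains are taken to be smooth enough, and a lifting of $\dn u_1$ is obtained
from the trace theorem, as the sum of two pieces in Steps 3 and 4 of the proof.
If that smoothness assumption is read as requiring only Lipschitz subdomains and
$H^2$ solutions, the Dirichlet estimate is false (Section~\ref{sec:example}).
In fact it holds exactly when a lifting exists (Proposition~\ref{prop:sharp}).
Theorem~\ref{thm:N} holds under either reading.
\end{remark}

\subsection{Consequences for the Learning Algorithm}\label{sec:algorithm}

In computations, $\beta_D$ is finite and \eqref{eq:L2} is minimized only
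approximately. Moreover, $\mathcal L_2$ is not coercive on $H^1(\Omega)$, so the
existence of the minimizer presupposed in Theorem~\ref{thm:N} is not automatic.
The next bound needs no minimizer. It also shows that letting $\beta_D\to\infty$
gives the same estimate as setting $\hat u_1=u_1$.

\begin{proposition}\label{prop:inexact}
Let $\phi_2$ be a lifting of $\dn u_2$ on $D_2$. If $\beta_D<\infty$, suppose also
that $\dn u_1$ has a lifting $\phi_1$ on $\partial\Omega_1$. Then
$\inf\mathcal L_2$ is finite, and every $v\in H^1(\Omega)$ with
$\mathcal L_2(v)\le\inf\mathcal L_2+\delta$ satisfies
\[
  \norm{v-u_2}_{b_2}\le\frac{c_2}{\beta_N}\norm{\phi_2}_{b_2}
  +C(\Omega_2)\frac{c_1\norm{\phi_1}_{b_1}}{\sqrt{\check c_2\beta_D}}
  +\sqrt{2\delta}.
\]
The middle term is omitted when $\beta_D=\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1)} Put $\lambda_\infty=c_1\dn u_1$. Let $\lambda=\lambda_\infty$ if
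$\beta_D=\infty$, and $\lambda=\beta_D(u_1-\hat u_1)$ otherwise. By
\eqref{eq:green} or \eqref{eq:EL1},
\begin{align*}
  \mathcal L_2(v)&=K_\lambda(v)
   +\tfrac{1}{2\beta_N}\bigl(\norm{\beta_Nv+\lambda}_{D_1}^2
   -\norm{\lambda}_{D_1}^2\bigr),\\
  K_\lambda(v)&=\tfrac12b_2(v,v)-(f,v)_2+(\lambda+q,v)_\Gamma
   +\tfrac{\beta_N}{2}\norm{v}_{D_2}^2 .
\end{align*}
Let $z_\lambda$ minimize the coercive functional $K_\lambda$ over $H^1(\Omega_2)$.
Extend $z_\lambda$ to $\Omega$ and add functions from
$C_c^\infty(\R^d\setminus\overline\Omega_2)$. These do not affect $K_\lambda$, and
their traces are dense in $L^2(D_1)$. Therefore
$\inf\mathcal L_2=K_\lambda(z_\lambda)-\norm{\lambda}_{D_1}^2/(2\beta_N)$, and
\[
  \tfrac12\norm{v-z_\lambda}_{b_2}^2\le K_\lambda(v)-K_\lambda(z_\lambda)\le\delta .
\]

\emph{Step 2)} By \eqref{eq:green} and \eqref{eq:jump}, the function
$z_{\lambda_\infty}-u_2$ satisfies \eqref{eq:error} with $\beta=\beta_N$ and
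$S=D_2$. Lemma~\ref{lem:test} bounds it by the first term of the claim.

\emph{Step 3)} Let $\beta_D<\infty$ and $y=z_\lambda-z_{\lambda_\infty}$.
Subtracting the two first variations and testing with $y$ gives
$\norm{y}_{b_2}^2\le-(\lambda-\lambda_\infty,y)_\Gamma$. The trace inequality then
yields
$\norm{y}_{b_2}\le C(\Omega_2)\,\check c_2^{\,-1/2}\norm{\lambda-\lambda_\infty}_\Gamma$.
Finally, \eqref{eq:key} with $e=\hat u_1-u_1$ shows that
\[
  \norm{\lambda-\lambda_\infty}_{\partial\Omega_1}^2
  \le c_1\norm{e}_{b_1}\norm{\phi_1}_{b_1}-\beta_D\norm{e}_{b_1}^2
  \le\frac{c_1^2\norm{\phi_1}_{b_1}^2}{4\beta_D}.
\]
The triangle inequality completes the proof.
\end{proof}

\begin{remark}[High contrast]\label{rem:contrast}
Suppose that $c_i\ge1$, that $\Omega_i$ is connected, and that $S$ has positive
measure. Then the factor $\sqrt{\hat c_i/\check c_i}=\sqrt{c_i}$ can be dropped.
The first bound of Lemma~\ref{lem:test} gives
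$\norm{\nabla e}_{L^2(\Omega_i)}\le(c_i/\beta)\norm{\phi}_{H^1(\Omega_i)}$, and
$v=e$ in \eqref{eq:error} gives $\norm{e}_S\le(c_i/\beta)\norm{\phi}_S$. By the
Friedrichs and trace inequalities,
\[
  \norm{e}_{H^1(\Omega_i)}\le C(\Omega_i,S)\,\frac{c_i}{\beta}\,
  \norm{\phi}_{H^1(\Omega_i)} .
\]
So, for a given size of $\norm{u_2}_{H^2(\Omega_2)}$, it suffices to let $\beta_N$
grow like $c_2$ rather than $c_2^{3/2}$. This matches the choice $\beta_N=800\,c_2$
in the experiments of \cite{SXY}.
\end{remark}

\section{Sharpness}\label{sec:sharp}

\subsection{Necessity of a Lifting}

The error equation \eqref{eq:error} was derived without using a lifting. The next
statement therefore applies to both subproblems on any Lipschitz subdomains.

\begin{proposition}\label{prop:sharp}
Let $e_\beta$ solve \eqref{eq:error}. With the convention $\inf\emptyset=\infty$,
\[
  \lim_{\beta\to\infty}\frac{\beta}{c_i}\norm{e_\beta}_{b_i}
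  =\inf\bigl\{\norm{\phi}_{b_i}:\ \phi\text{ is a lifting of }\dn u_i\text{ on }S\bigr\}.
\]
In particular, the error is $O(1/\beta)$ if and only if a lifting exists, and it is
$o(1/\beta)$ only if $\dn u_i=0$ on $S$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:test} bounds the upper limit by the infimum. Put
$w_\beta=-\beta e_\beta/c_i$, and suppose that $m=\liminf\norm{w_\beta}_{b_i}$ is
finite. Along a sequence $\beta\to\infty$ realizing $m$, we may assume that
$w_\beta\rightharpoonup\phi$ in $H^1(\Omega_i)$, with $\norm{\phi}_{b_i}\le m$.
By \eqref{eq:error},
\[
  (w_\beta-\dn u_i,\,v)_S=-\beta^{-1}b_i(w_\beta,v)\longrightarrow0
  \qquad\text{for all } v\in H^1(\Omega_i).
\]
Traces are dense in $L^2(S)$, so $\phi$ is a lifting and the infimum is at most $m$.
\end{proof}

\subsection{Straight Interface in Two Dimensions}\label{sec:example}

Let $\Omega=(-\pi/2,\pi/2)^2$, with left half $\Omega_1$ and right half $\Omega_2$.
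Take
\[
  c_1=c_2=1,\qquad f=3\cos x\cos y,\qquad q=0,\qquad u_\Gamma=\cos y .
\]
Both $u_1$ and $u_2$ are restrictions of $\cos x\cos y$, so they are smooth up to
the boundary. However, $\dn u_1=0$ on $\Gamma$, while $\dn u_1=-\cos x$ on the top
edge. Thus $\dn u_1$ has a jump at the corner $(0,\pi/2)$.

The trace $g$ of a function in $H^1(\Omega_1)$ satisfies
\[
  \iint_{\partial\Omega_1\times\partial\Omega_1}
  \frac{|g(p)-g(p')|^2}{|p-p'|^2}\,ds(p)\,ds(p')<\infty
\]
\cite[Theorem 1.5.1.3]{Grisvard}. For $g=\dn u_1$, this integral is at least
$\frac14\int_0^1\!\int_0^1(s^2+t^2)^{-1}\,ds\,dt=\infty$. So no lifting exists, and
Proposition~\ref{prop:sharp} gives
\[
  \beta_D\norm{\hat u_1-u_1}_{H^1(\Omega_1)}\longrightarrow\infty
  \qquad\text{as }\beta_D\to\infty .
\]
Hence $H^2$ regularity alone does not imply the Dirichlet estimate when the
interface meets the outer boundary at a corner of $\Omega_1$.

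\section{Conclusion}\label{sec:conclusion}

Both penalty estimates of Sun, Xu and Yi follow from the same error equation,
tested once with $\beta e+c_i\phi$, where $\phi$ is an explicit expression in
$\nabla u_i$. The resulting constant in the energy norm is asymptotically exact for
the best lifting, and a lifting exists precisely when the first-order rate holds.
Like the original theorems, these results concern the continuous subproblems at one
outer iteration. They do not bound the approximation, quadrature or training errors
of the networks.

\begin{thebibliography}{99}

\bibitem{Babuska}
I.~Babu\v{s}ka, \emph{The finite element method with penalty},
Math. Comp., 27 (1973), pp.~221--228.

\bibitem{BBBT}
F.~Belgacem, H.~BelHadjAli, A.~BenAmor, and A.~Thabet,
\emph{Robin Laplacian in the large coupling limit: convergence and spectral
asymptotic}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 18 (2018), pp.~565--591.

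\bibitem{Brezis}
H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential
Equations}, Springer, New York, 2011.

\bibitem{CH}
F.~Chouly and P.~Hild, \emph{On convergence of the penalty method for unilateral
contact problems}, Appl. Numer. Math., 65 (2013), pp.~27--40.

\bibitem{Duan}
C.~Duan, Y.~Jiao, Y.~Lai, X.~Lu, Q.~Quan, and J.~Z. Yang,
\emph{Analysis of deep Ritz methods for Laplace equations with Dirichlet boundary
conditions}, arXiv:2111.02009, 2021.

\bibitem{EY}
W.~E and B.~Yu, \emph{The deep Ritz method: a deep learning-based numerical
algorithm for solving variational problems}, Commun. Math. Stat., 6 (2018),
pp.~1--12.

\bibitem{GM}
F.~Gesztesy and M.~Mitrea, \emph{A description of all self-adjoint extensions of
the Laplacian and Krein-type resolvent formulas on nonsmooth domains},
arXiv:0907.1750, 2009.

\bibitem{Grisvard}
P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

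\bibitem{Maury}
B.~Maury, \emph{Numerical analysis of a finite element/volume penalty method},
SIAM J. Numer. Anal., 47 (2009), pp.~1126--1148.

\bibitem{MZ}
J.~M\"uller and M.~Zeinhofer, \emph{Error estimates for the deep Ritz method with
boundary penalty}, arXiv:2103.01007, 2021.

\bibitem{Ognibene}
R.~Ognibene, \emph{On asymptotics of Robin eigenvalues in the Dirichlet limit},
arXiv:2407.19505, 2024.

\bibitem{QV}
A.~Quarteroni and A.~Valli, \emph{Domain Decomposition Methods for Partial
Differential Equations}, Oxford University Press, 1999.

\bibitem{SXY}
Q.~Sun, X.~Xu, and H.~Yi, \emph{Dirichlet-Neumann learning algorithm for solving
elliptic interface problems}, arXiv:2301.07361, 2023.

\end{thebibliography}
\end{document}
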